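# Normal-Space Recovery from the Log-Density Hessian via the Product Rule

Claude

*Autonomous unpublished manuscript*

## Abstract

When a density concentrates at scale $\sigma$ near a manifold, the leading eigenvectors of its negative-log-density Hessian approximate the normal space. Anonymous (2026) shows this for anisotropic, position-dependent noise, with error $O(\sigma^2)$ on the manifold and $O(\sigma)$ in a tube of width $O(\sigma)$. We give a simpler proof under the same assumptions. One use of the product rule covers both regimes, with no tangent–normal block analysis and no curvature calculation. Pythagoras' theorem then takes the place of the Davis–Kahan theorem. The same calculation gives the companion formula for projected scores, and an example on the circle shows that both rates are attained.

## 1 Introduction

The Normal Log-Density Taylor Signature (NLTS) of Anonymous (2026) compares distributions through the leading eigenpairs of a reference Hessian and the corresponding projections of the score. Its geometric interpretation rests on the main theorem of that paper, Prop. 1, which identifies these eigenpairs with the normal structure of the data manifold.

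The original proof describes the density in tubular coordinates and treats the normal, tangent, and mixed blocks of the ambient Hessian. It uses one expansion on the manifold and another in the tube, and applies a Davis–Kahan bound to each. The sizes of the geometric corrections are stated without calculation. Checking them along that route means converting a Hessian from curvilinear coordinates, where the correction terms multiply a gradient of order $\sigma^{-1}$.

This conversion can be avoided by treating the normal coordinates $\xi_i$ as functions of the ambient point. The singular part of the log density is then a sum of products $A_{ik}\xi_i\xi_k$. After two differentiations, every term but the leading one still contains a factor $\xi_i$ or $\xi_k$. Such terms are small near the manifold and zero on it, so they never have to be evaluated. Our contributions are:

- We prove the full theorem from a single estimate with error $\sigma^2+\|\xi\|$. The two original rates are the cases $\xi=0$ and $\|\xi\|=O(\sigma)$ (Sec. 3.1; Prop. 1).
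- We recover the projected-score formula of Anonymous (2026, Prop. 2), and add a version that needs no gap between normal eigenvalues (Sec. 3.2; Prop. 2).
- We check on an explicit example that neither subspace rate can be improved (Sec. 4).

## 2 Preliminaries

### 2.1 Normal-space recovery and related work

Density derivatives have been used to locate manifolds through ridges (Genovese et al., 2014) and to estimate their dimension (Stanczuk et al., 2024; Osada, 2026). Apart from Anonymous (2026), the closest results concern convolution with isotropic Gaussian noise. Chen et al. (2026) differentiate a log-density expansion in ambient coordinates, expressing the derivative of the nearest-point projection through the second fundamental form. Qiao & Yao (2026) expand a posterior covariance in blocks, apply Weyl's inequality to the rescaled Hessian, and describe its eigenspace through a quadratic matrix equation. Those papers must also estimate a convolution integral, a task absent from the present model. Their results do not cover anisotropic, position-dependent noise.

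Our tools are classical. The product-rule step is the Gauss–Newton decomposition of a least-squares Hessian (Nocedal & Wright, 2006, Ch. 10). De Bortoli & Desolneux (2021, Lemma A.1) use it on the zero set of a potential when studying concentrating measures. That the Hessian annihilates tangent vectors along a manifold of minimizers is standard in Morse–Bott theory (see Rebjock & Boumal, 2023). Our final step is the textbook residual argument for approximate eigenvectors (Parlett, 1998, Ch. 11), an elementary special case of the bounds of Davis & Kahan (1970). From Anonymous (2026) we keep the model, the leading matrix, and the use of Weyl's inequality.

### 2.2 Problem setup: Tubular model and regularity

Let $\mathcal M\subset\mathbb R^D$ be a smooth embedded manifold of dimension $d$, with $1\le d<D$ and $r=D-d$. On a coordinate patch, choose a smooth orthonormal normal frame $U(m)\in\mathbb R^{D\times r}$ and put

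$$F(m,\xi)=m+U(m)\xi,\qquad \xi\in\mathbb R^r .$$

The theorem is local, so we take a patch with compact closure inside the domain of the chart and frame. By the tubular neighborhood theorem (Lee, 2012), $F$ is a diffeomorphism for small $\|\xi\|$. By compactness, its inverse $x\mapsto(m(x),\xi(x))$ has bounded first and second derivatives on a sufficiently thin fixed tube.

The model has a fixed positive marginal density $q(m)$ and a conditional density $\rho_\sigma(\xi\mid m)$ with

$$-\log\rho_\sigma(\xi\mid m)=c_\sigma(m)+\frac{\xi^\top A(m)\xi}{2\sigma^2}+\widetilde r_\sigma(m,\xi).\tag{1}$$

The ambient density is $p_\sigma\circ F=q\rho_\sigma/J_F$, where $J_F$ is the volume Jacobian. For a fixed $C_0>0$, the *typical tube* consists of the points $F(m,\xi)$ with $\|\xi\|\le C_0\sigma$.

**Assumptions.** Uniformly on the typical tube and for small $\sigma$:

- **(R1)** $A$ is symmetric, with eigenvalues $a^*\ge\alpha_1\ge\dots\ge\alpha_r\ge a_*>0$.
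- **(R2)** $A$, $\log q$, $\log J_F$, $c_\sigma$, and $\widetilde r_\sigma$ are $C^2$, with bounded first and second derivatives.

These are the conditions of Anonymous (2026, App. A.2.1), with the derivative bounds needed only up to order two. We do not use the further condition $\nabla_\xi\widetilde r_\sigma(m,0)=0$ imposed there.

Write $s=\nabla\log p_\sigma$ and $H=-\nabla^2\log p_\sigma$. Let $\lambda_1\ge\dots\ge\lambda_D$ be the eigenvalues of $H(x)$, with orthonormal eigenvectors $u_1,\dots,u_D$, and let $\widehat N(x)=\operatorname{span}\{u_1,\dots,u_r\}$. Set $\alpha_j=0$ for $j>r$. Matrix norms are operator norms, and all $O(\cdot)$ bounds are uniform on the typical tube as $\sigma\to0$.

## 3 Method

Sec. 3.1 separates a $\sigma$-independent function from the log density and states the resulting Hessian estimate. Sec. 3.2 applies the same splitting to the score.

### 3.1 One Hessian estimate for both regimes

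Regard every function of $(m,\xi)$ as a function of $x$ through $F^{-1}$. Eq. (1) gives

$$-\log p_\sigma=\frac{V}{\sigma^2}+b_\sigma,\qquad V=\frac12\sum_{i,k}A_{ik}\,\xi_i\,\xi_k,\tag{2}$$

where $b_\sigma=c_\sigma+\widetilde r_\sigma-\log q+\log J_F$. By (R2) and the chain rule, $b_\sigma$, $A_{ik}$, and $\xi_i$ have bounded first and second ambient derivatives.

**Proposition 1 (Hessian, eigenvalues, and normal space).** *Assume (R1)–(R2). There is a constant $C$ such that the following holds for all sufficiently small $\sigma$. For $x=F(m,\xi)$ in the typical tube, put*

$$B=U(m)A(m)U(m)^\top,\qquad \varepsilon=C(\sigma^2+\|\xi\|).$$

*Then*

$$\|\sigma^2H(x)-B\|\le\varepsilon,\tag{3}$$

$$|\sigma^2\lambda_j(x)-\alpha_j|\le\varepsilon\qquad(1\le j\le D),\tag{4}$$

$$\big\|\sin\Theta\big(\widehat N(x),N_m\mathcal M\big)\big\|\le 2\varepsilon/a_*.\tag{5}$$

*In particular, $\xi=0$ gives*

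$$H(m)=\frac{B}{\sigma^2}+O(1),\qquad\lambda_j(m)=\frac{\alpha_j}{\sigma^2}+O(1),\qquad\big\|\sin\Theta\big(\widehat N(m),N_m\mathcal M\big)\big\|=O(\sigma^2),$$

*and the subspace error is $O(\sigma)$ throughout the typical tube.*

The last four assertions are Prop. 1 of Anonymous (2026). App. A.2.1 proves Eqs. (3)–(5) in one step each.

### 3.2 Projected scores

Let $a_j=u_j^\top s(x)$ and $g=\nabla_\xi\log\rho_\sigma(\xi\mid m)$. Differentiating Eq. (2) once gives the first-order statement.

**Proposition 2 (Score projections).** *Assume (R1)–(R2). For $x=F(m,\xi)$ in the typical tube,*

$$s(x)=U(m)g+O(1),\qquad a_j=-\lambda_j\,u_j^\top(x-m)+O(1)\quad(1\le j\le D).\tag{6}$$

*In particular, $U(m)^\top s(x)=g+O(1)$. Suppose also that, for some $j\le r$, the eigenvalue $\alpha_j$ lies at least a fixed distance $\gamma>0$ from the other eigenvalues of $A(m)$. Let $v_j$ be a corresponding unit eigenvector, and orient $u_j$ so that $u_j^\top U(m)v_j\ge0$. Then*

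$$a_j=v_j^\top g+O(1)=-\frac{\alpha_j}{\sigma^2}\,v_j^\top\xi+O(1),\tag{7}$$

*with constants that may depend on $\gamma$.*

See App. A.2.2 for the proof. Eq. (6) holds in every orthonormal eigenbasis. It therefore also covers isotropic normal noise in codimension $r\ge2$, where the gap condition fails.

## 4 Worked example: Sharpness of the rates

**Model.** Take the unit circle with uniform marginal, $m=(\cos\theta,\sin\theta)$, and $U(m)=m$, so that $J_F=R:=1+\xi$. Let $\xi=\sigma e^{-\sin\theta}Z$, where $Z$ is an independent standard normal variable conditioned on $|Z|<\sigma^{-1/2}$. Take $C_0\ge1$. For small $\sigma$, on the typical tube,

$$\ell:=-\log p_\sigma=\frac{e^{2\sin\theta}\xi^2}{2\sigma^2}-\sin\theta+\log R+\text{const}.$$

The assumptions hold with $A=e^{2\sin\theta}$ and $\widetilde r_\sigma=0$.

**Results.** In the orthonormal radial and angular frame,

$$H_{11}=\ell_{\xi\xi},\qquad H_{12}=\frac{\ell_{\xi\theta}}R-\frac{\ell_\theta}{R^2},\qquad H_{22}=\frac{\ell_{\theta\theta}}{R^2}+\frac{\ell_\xi}{R}.$$

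At $\theta=0$, these formulas give

$$\sigma^2H\big|_{\xi=0}=\begin{pmatrix}1-\sigma^2&\sigma^2\\ \sigma^2&\sigma^2\end{pmatrix},\qquad \sigma^2H\big|_{\xi=\sigma}=\begin{pmatrix}1&2\sigma\\2\sigma&\sigma\end{pmatrix}+O(\sigma^2).$$

The angle $\varphi$ between the leading eigendirection and the normal satisfies $\tan2\varphi=2H_{12}/(H_{11}-H_{22})$. Hence $\varphi\sim\sigma^2$ at $\xi=0$ and $\varphi\sim2\sigma$ at $\xi=\sigma$, so both rates are attained. In particular, the tube-wide $O(\sigma^2)$ rate of Chen et al. (2026, Thm. 4.1) does not extend to position-dependent noise.

## 5 Discussion, Limitations, and Conclusion

Curvature, rotation of the frame, and variation of $A$ affect $\nabla^2V-B$ only through terms of size $O(\|\xi\|)$. The marginal, the volume Jacobian, and the remainder contribute $O(\sigma^2)$ to $\sigma^2H$. This is why one estimate yields both rates. General eigenspace perturbation theory is unnecessary because $B$ is exactly zero on the tangent space.

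**Limitations.** (i) Like the original theorem, the result is local and concerns exact scores. (ii) Eq. (1) is a hypothesis, as it is in Anonymous (2026), so our argument does not replace the integral estimates needed for convolution models. (iii) For repeated eigenvalues, Eq. (6) interprets each $a_j$ but does not make it independent of the basis.

**Conclusion.** The normal-space recovery theorem behind NLTS follows at full strength from the product rule, Weyl's inequality, and Pythagoras' theorem.

## AI Disclosure

This paper, including its proofs, was written by an AI system.

## Reproducibility Statement

The assumptions appear in Sec. 2.2 and the complete proofs in App. A. No claim depends on numerical computation.

## A Supplementary theory

### A.1 Spectral preliminaries

We recall two standard facts, with proofs.

**Weyl's inequality.** For symmetric $D\times D$ matrices $S,S'$ with decreasingly ordered eigenvalues, $|\lambda_j(S)-\lambda_j(S')|\le\|S-S'\|$. Indeed, the span of the first $j$ eigenvectors of $S$ and the span of the last $D-j+1$ eigenvectors of $S'$ share a unit vector $z$. Then $\lambda_j(S)-\lambda_j(S')\le z^\top(S-S')z\le\|S-S'\|$, and the roles of $S$ and $S'$ can be exchanged.

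**Largest principal angle.** We have

$$\big\|\sin\Theta(\widehat N,N_m\mathcal M)\big\|^2=\max_{t\in T_m\mathcal M,\ \|t\|=1}\ \sum_{j\le r}(u_j^\top t)^2.\tag{8}$$

To see this, let $W=[u_1,\dots,u_r]$ and let $T$ be an orthonormal basis matrix of $T_m\mathcal M$. By definition, the squared cosines of the principal angles are the eigenvalues of $W^\top UU^\top W$. Since $UU^\top+TT^\top=I$, the squared sines are the eigenvalues of $W^\top TT^\top W$. The largest is $\|W^\top T\|^2$, which is the right side of Eq. (8).

### A.2 Derivations and proofs

Fix $x=F(m,\xi)$ in the typical tube and write $U=U(m)$. Let $G$ denote the $r\times D$ Jacobian of the ambient function $\xi(\cdot)$.

#### A.2.1 Proof of Prop. 1

**Hessian.** Differentiate $A_{ik}\xi_i\xi_k$ twice in ambient coordinates. Unless one derivative falls on $\xi_i$ and the other on $\xi_k$, one of these two factors remains undifferentiated, and all other factors are bounded. Summing over $i,k$ gives

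$$\nabla^2V(x)=G(x)^\top A(m)\,G(x)+O(\|\xi\|).\tag{9}$$

The function $\xi(\cdot)$ vanishes on $\mathcal M$, so $G(m)$ annihilates $T_m\mathcal M$. Also $\xi(m+U\eta)=\eta$ for small $\eta$, so $G(m)U=I$. Together these say $G(m)=U^\top$. The segment from $m$ to $x$ lies in the tube and has length $\|\xi\|$, and $G$ has bounded derivative, so

$$G(x)=U^\top+O(\|\xi\|).\tag{10}$$

By Eqs. (2), (9), and (10),

$$\sigma^2H(x)=\nabla^2V(x)+\sigma^2\nabla^2b_\sigma(x)=B+O(\|\xi\|+\sigma^2).$$

This is Eq. (3).

**Eigenvalues.** The eigenvalues of $B$ are $\alpha_1,\dots,\alpha_r,0,\dots,0$, so Weyl's inequality gives Eq. (4). For small $\sigma$ we have $\varepsilon<a_*/2$, and thus $\sigma^2\lambda_r>a_*/2>\sigma^2\lambda_{r+1}$. In particular, $\widehat N(x)$ is uniquely defined.

**Normal space.** Let $t\in T_m\mathcal M$ be a unit vector. Since $Bt=0$, Eq. (3) gives $\|\sigma^2Ht\|\le\varepsilon$. By Pythagoras' theorem,

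$$\frac{a_*^2}{4}\sum_{j\le r}(u_j^\top t)^2\le\sum_{j\le D}(\sigma^2\lambda_j)^2(u_j^\top t)^2=\|\sigma^2Ht\|^2\le\varepsilon^2 .$$

By Eq. (8), this is Eq. (5). $\square$

#### A.2.2 Proof of Prop. 2

Write $A=A(m)$. The product rule and Eq. (10) give

$$\nabla V(x)=G(x)^\top A\xi+O(\|\xi\|^2)=UA\xi+O(\sigma^2).$$

Differentiating Eqs. (2) and (1) therefore yields

$$s(x)=-\sigma^{-2}UA\xi+O(1),\qquad g=-\sigma^{-2}A\xi+O(1).\tag{11}$$

Thus $s(x)=Ug+O(1)$. Since $x-m=U\xi$ and $\varepsilon=O(\sigma)$, Eq. (3) gives

$$UA\xi=B(x-m)=\sigma^2H(x)(x-m)+O(\sigma^2).$$

Hence $s(x)=-H(x)(x-m)+O(1)$. Taking the inner product with $u_j$ completes Eq. (6).

Now assume the gap condition. Put $w=Uv_j$, so that $Bw=\alpha_jw$, and let $\gamma'=\min\{\gamma,a_*\}$. For small $\sigma$, Eq. (4) gives $|\sigma^2\lambda_i-\alpha_j|\ge\gamma'/2$ for every $i\ne j$. By Pythagoras' theorem again,

$$\frac{\gamma'^2}{4}\sum_{i\ne j}(u_i^\top w)^2\le\|(\sigma^2H-\alpha_jI)w\|^2=\|(\sigma^2H-B)w\|^2\le\varepsilon^2 .$$

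With $c=u_j^\top w\in[0,1]$, the sum on the left equals $1-c^2$. Hence

$$\|u_j-w\|^2=2(1-c)\le2(1-c^2)=O(\sigma^2).$$

Eq. (11) gives $\|s(x)\|=O(\sigma^{-1})$, so $a_j=w^\top s(x)+O(1)$. Substituting Eq. (11) proves Eq. (7). $\square$
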